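# Sharp phase transition and minimum volatility in the strongly crowded mixed population Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a rigorous analysis of the two-strategy Minority Game with real histories and unit virtual points, in which a concentration $q$ of the $N$ agents play their worse strategy with probability $\theta\le 1/2$. We work in the strongly crowded limit, where the memory $m$ tends to infinity and $N\ge 2^{200m}$. There is a sharp transition from bounded to linearly growing mean scores at $N(1-2q\theta)\sim\sqrt{\pi N2^m/2}$. The smallest variance in the whole $(q,\theta)$ diagram is asymptotically $N/8$, half the coin-toss value. If agents switch from $\theta=0$ to $\theta=1/2$ for as long as the latter group has the higher success rate, the population stops at the transition and attains this minimum.

&nbsp;

The Minority Game (MG) of Challet and Zhang [1] is a standard model of adaptive agents competing for a limited resource. Simulations show an efficient phase, in which crowds of agents can make the volatility $\sigma$ exceed the coin-toss value, and a phase with predictable outcomes [2]. Noise in the choice of strategy reduces the crowding [3]. Jefferies, Hart, Johnson and Hui [4] considered a population in which a concentration $q$ of agents play their worse strategy with probability $\theta$. Their crowd-anticrowd theory gives $\sigma\propto 1-2q\theta$, and hence a critical concentration below which no `temperature' makes the game better than random. They note that the theory fails as its prediction approaches zero (see also Ref. [5]). It therefore leaves open how low the volatility can go, and whether agents have any incentive to lower it.

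The closest theory is the replica calculation of Challet, Marsili and Zhang [6] for speculators, producers and noise traders. It uses random histories and a linear payoff, and it anticipates the kind of threshold found below. Those authors also observed that agents who may abstain keep the game near its transition. Related self-organization has been seen in simulations with evolving memories or temperatures [7]. Zhong *et al.* [8] found numerically that the success rates of normal agents and contrarians cross as the composition changes. Real histories are harder to treat, and they do affect the crowded regime [9]. Analytic work on them either uses approximations [10,11] or concerns the period-two dynamics far from the transition [12]. We know of no proof of a sharp threshold under the original rules.

In this paper we obtain such a threshold for the mixed population of Ref. [4], in a strongly crowded limit. We also find the minimum volatility, and show that selection between the two kinds of agent attains it. The results hold for a single typical draw of strategies and over arbitrarily long times.

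The game has an odd number $N$ of agents and $P=2^m$ histories. Agent $i$ draws two strategies $a_{i,1},a_{i,2}\in\{\pm1\}^P$, independently and uniformly. At timestep $t$ the sum of the actions is $A_t$ and the winning decision is $w_t=-\operatorname{sgn}A_t$. The history $\mu_t$ consists of the last $m$ winning decisions. Each strategy starts with no virtual points and gains one for each correct prediction. The first $n=(1-q)N$ agents (`MG agents') play their better strategy. The others (thermal, or `TMG agents') play their worse strategy with probability $\theta\in[0,1/2]$. Ties are broken by fair coins.

Let $S_\mu(t)$ be the sum of $w_s$ over the times $s<t$ with $\mu_s=\mu$. A strategy $a$ then has $(t+a\cdot S)/2$ points, and linear growth of $S$ means that outcomes are predictable. We write $\mathbb E$ for the expectation over the agents' coins, and $\langle\cdot\rangle$ for the expected average over the first $T$ timesteps. The mean square deviation of the attendance from $N/2$ is $\sigma^2=\langle A^2\rangle/4$, so coin tossing gives $\sigma^2=N/4$.

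Let $\Gamma$ be the mean success rate of the MG agents minus that of the TMG agents. A population is *well mixed* if $\theta\ge1/4$ and each group has at least $\sqrt N$ members. Put

$$K=N(1-2q\theta),\qquad \kappa=K\sqrt{\frac{2}{\pi NP}},\qquad \eta=m^{-6}. \tag{1}$$

The next three theorems hold with probability tending to one over the draw of strategies as $m\to\infty$, uniformly in $N\ge P^{200}$. They hold simultaneously for all $q$, $\theta$ and initial histories, once $T$ is large enough in terms of these data.

**Theorem 1.** *If $\kappa\ge1+\eta$, then $\langle|S|^2\rangle\le P^{28}$. If $\kappa\le1-\eta$, then $\liminf_{T\to\infty}\mathbb E|S(T)|/T>0$.*

**Theorem 2.**

*(a) Every population has $\sigma^2\ge(1-o(1))N/8$.*

*(b) If $1-m^{-5}\le\kappa\le1-\eta$, then $\sigma^2=(1+O(m^{-4}))N/8$.*

*(c) If $\kappa\ge500\sqrt m$, then $\sigma^2\ge\kappa^2N/25000>N/4$.*

**Theorem 3.** *Consider a well mixed population.*

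*(a) If $\kappa\ge1+\eta$, then $\Gamma<0$.*

*(b) If $1-m^{-5}\le\kappa\le1-\eta$, then $\Gamma>0$.*

*(c) If $\kappa\ge1-m^{-5}$ and $\Gamma\ge0$, then $\sigma^2=(1+O(m^{-4}))N/8$.*

To interpret Theorem 3, take $\theta=1/2$ and begin with $n=\lfloor N-\sqrt N\rfloor$. Convert one MG agent at a time for as long as the TMG group does better in a long run. This process stops at the largest $n$ with $\Gamma\ge0$. By Theorem 3, the final population satisfies

$$n=(1+O(m^{-6}))\sqrt{\frac{\pi NP}{2}},\qquad \sigma^2=(1+O(m^{-4}))\,\frac N8. \tag{2}$$

Comparing success rates thus takes the population to the phase transition, and asymptotically to the lowest volatility that any $(q,\theta)$ can produce.

Theorem 2 also establishes the critical concentration $q_c^*$ of Ref. [4] in this limit. Since $K\ge(1-q)N$ at every temperature, it gives

$$(1-o(1))\sqrt{\frac{\pi P}{2N}}\ \le\ 1-q_c^*\ \le\ 500\sqrt{\frac{\pi mP}{2N}}.$$

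We now turn to the proofs. As in Ref. [11], we split the attendance into a fixed bias and a restoring force, and view the history as a walk on the de Bruijn graph. In suitable units the bias has length $\sqrt P$ and the force has length close to $\kappa\sqrt P$, which suggests a threshold at $\kappa=1$. There are two difficulties. Ties between strategies make the force irregular, and the order of the histories depends on the scores. We average out the first effect along the walk, and handle the second by estimates that hold for any order of visits.

Throughout, $m$ is large and $C,c$ denote positive absolute constants. The standard inequalities we use are stated in Ref. [13].

Put $\omega_i=(a_{i,1}+a_{i,2})/2$ and $\xi_i=(a_{i,1}-a_{i,2})/2$. Let $c_i=1$ for MG agents and $c_i=1-2\theta$ for TMG agents, so that $\sum_i c_i=K$. Given the past, the actions are independent, with means $\omega_i^\mu+c_i\xi_i^\mu\operatorname{sgn}(\xi_i\cdot S)$, where $\operatorname{sgn}0=0$. Define

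$$g_\mu=\sqrt{2/N}\sum_i\omega_i^\mu,\qquad b_\mu=|g_\mu|,\qquad B_\mu=1+b_\mu,\qquad G=|b|/\sqrt P .$$

With probability tending to one, the strategies have the following three properties.

(i) Consider an initial or final group of $j$ agents. Its sums of $\omega_i^\mu$, $(\xi_i^\mu)^2$ and $\xi_i^\mu\operatorname{sgn}(\xi_i\cdot S)$ are within $P\sqrt j\log N$ of their means, for all $j,\mu,S$. Indeed, the $3^P$ possible vectors $\xi$ produce at most $(2\cdot3^P+1)^P$ sign patterns as $S$ varies. Hoeffding's inequality and a union bound then apply.

(ii) We have $\max b_\mu\le2\sqrt m$, $|G-1|\le P^{-1/3}$ and $\sum B_\mu^3\le CP$. At least $P/4$ histories have $b_\mu\ge1$. These follow from the Hoeffding and Chebyshev inequalities and the central limit theorem, since the $g_\mu$ are independent normalized sums of $2N$ fair signs.

(iii) Call $\mu$ *high* if $b_\mu>(\log m)^{1/4}$. In every walk through $m$ histories, counted with repetition, at least $m/4$ are not high.

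To prove (iii), let $p=o(1)$ be the probability that a history is high. There are at most $2^\ell$ simple cycles of length $\ell$, and at most $4^m$ simple paths with up to $m$ vertices. Hence, except with probability $\sum_{\ell\ge1}(4\sqrt p)^\ell+8^mp^{m/4}$, at most half of each cycle is high and at most $m/4$ vertices of each such path are high. Erasing loops splits any walk into simple cycles and one simple path, which gives (iii).

Fix strategies with these properties. Choose signs $\tau_\mu$ with $\tau_\mu g_\mu=-b_\mu$, and put $x_\mu=\tau_\mu S_\mu$. At a visit to $\mu$, this coordinate moves by $v_t=\tau_\mu w_t$. With $\xi$ a fresh copy of $\xi_i$, define

$$\rho=\frac{|x|}{\sqrt P},\qquad M=\max_\mu\frac{|x_\mu|}{B_\mu},\qquad \psi_\mu=\mathbb E_\xi[\xi^\mu\operatorname{sgn}(\xi\cdot x)],\qquad \varphi_\mu=\lambda\psi_\mu ,$$

where $\lambda=\kappa\sqrt{\pi P}$. Note that $\rho\le3M$. In expressions evaluated along the game, $\mu$ means the current history.

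Let $Y_t$ be the conditional mean of $\tau_\mu A_t\sqrt{2/N}$ given the past, and let $-H_t$ be that of $v_t$. By (i), the error in the conditional mean of $A_t$ is at most $2P\sqrt K\log N$. Therefore

$$Y_t=\varphi_\mu-b_\mu+O(\sqrt\kappa\,N^{-1/5}). \tag{3}$$

By Hoeffding's inequality, $v_t$ has the sign of $Y_t$ with probability at most $e^{-Y_t^2/4}$.

The conditional variance of $A_t$ is $N/2+O(K+P\sqrt N\log N)$. Let $h=2\Phi-1$, where $\Phi$ is the normal distribution function. For $\kappa\le m$, the Berry–Esseen theorem gives

$$H_t=h(Y_t)+O(N^{-1/3}),\qquad \sigma^2=\frac N8\left(1+\langle Y^2\rangle+O(N^{-1/3})\right). \tag{4}$$

In a well mixed population, (i) shows that each group's average action differs from $c_i\tau_\mu\psi_\mu$ by $O(N^{-1/5})$ in conditional $L^1$. Hence

$$\Gamma=\theta\Lambda+O(N^{-1/5}),\qquad \Lambda=\langle\psi_\mu v\rangle. \tag{5}$$

We next compare the force $\varphi_\mu$ with $\kappa x_\mu/\rho$. Let $c_0\le1/2$ be the absolute constant chosen in the proof of Theorem 1 below, and let $C_*=2000/c_0$. For $R\ge P^9$, call $x$ *regular at scale $R$* if $M\le C_*R$ and $\rho\ge R/C_*$. Put $k=\lceil e^{\sqrt m}\rceil$ and $\varepsilon=\exp(-m^{1/3})$.

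**Lemma 1.** *For $x\ne0$, the force $\varphi_\mu$ has the sign of $x_\mu$, and*

$$\frac{\kappa|x_\mu|}{13\rho}\le|\varphi_\mu|\le\kappa\sqrt P. \tag{6}$$

*Suppose that $\kappa\le2500$ and that $x$ is within $\ell^1$ distance $4k$ of a regular state. Then $|\varphi_\mu|\le CB_\mu$. For any $k$ consecutive steps from such states, taken at distinct histories,*

$$\sum_{\rm steps}|\varphi_\mu-\kappa x_\mu/\rho|\le C\sqrt m\,k^{3/4}. \tag{7}$$

*Proof.* By symmetry take $x_\mu=r>0$, and let $X=\sum_{\nu\ne\mu}\xi^\nu x_\nu$. Then

$$\tfrac14\Pr(|X|\le r)\le\psi_\mu\le\tfrac12\Pr(|X|\le r).$$

We can write $X=U-U'$, with $U,U'$ independent, identically distributed and of variance at most $|x|^2/4$. The range $[-|x|,|x|]$ carries at least $3/4$ of the law of $U$. It is covered by at most $3|x|/r$ intervals of length $r$. Cauchy–Schwarz gives $\Pr(|X|\le r)\ge3r/(16|x|)$, and Eq. (6) follows.

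Near a regular state, $|x|$ is of order $R\sqrt P$ and $\sum|x_\nu|^3\le CR^3P$. The distribution functions of $X$ and $\xi\cdot x$ are therefore Gaussian up to $C/\sqrt P$. This gives $|\varphi_\mu|\le CB_\mu$.

Put $W=k^{1/4}R$, and let $f(z)$ be $z/W$ truncated to $[-1,1]$. The same Gaussian approximation gives

$$\lambda\,\mathbb E_\xi[\xi^\mu f(\xi\cdot x)]=\frac{\lambda}{4W}\int_{-r}^{r}\Pr(|X+u|\le W)\,du=\frac{\kappa r}{\rho}+O(\sqrt m\,k^{-1/4}).$$

It remains to bound the contribution of $\chi=\operatorname{sgn}-f$. Let $x$ be the state before the first of the $k$ steps, and let $V_j=\sum_{l<j}v_l\xi^{\mu_l}$. For fixed signs $u_j$, put

$$Z=\sum_j u_j\xi^{\mu_j}\chi(\xi\cdot x+V_j),\qquad Z^*=\max_{z\in\mathbb Z,\ |z|\le k}\Big|\sum_ju_j\xi^{\mu_j}\operatorname{sgn}(z+V_j)\Big|.$$

Since $|V_j|<k$ and $f$ is $1/W$-Lipschitz, $|Z|\le2Z^*+k^2/W$. The histories are distinct, so each sum in $Z^*$ is a martingale in the entries of $\xi$. Hence $\Pr(Z^*>2\sqrt{km})\le Cke^{-2m}$.

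Also $Z=0$ unless $|\xi\cdot x|\le W+k$, an event of probability at most $Ck^{1/4}/\sqrt P$. Therefore $\lambda\mathbb E_\xi|Z|\le C\sqrt m\,k^{3/4}$. Choosing $u_j$ to make the expectation of each term nonnegative proves Eq. (7). ∎

**Lemma 2.** *Over any $t$ consecutive steps, the number $n_\mu$ of visits to $\mu$ satisfies*

$$|n_\mu-t/P|\le m(\|\Delta x\|_\infty+1), \tag{8}$$

*where $\Delta x$ is the net change of $x$. If $\kappa\le2$, the Markov chain $(x,\mu)$ is irreducible on the states it can reach, and it can reach every $x\in2P\,\mathbb Z^P$.*

*Proof.* Outcome $w$ follows history $\nu$ exactly $(n_\nu+w\Delta S_\nu)/2$ times. Let $Q$ average over the two predecessors of a history. Let $r_\mu$ be $(Q\Delta S)_\mu$ times the last decision in $\mu$. Counting arrivals at $\mu$ gives $|n_\mu-(Qn)_\mu-r_\mu|\le1$. Since $Q^m$ averages over all histories, iteration gives Eq. (8).

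If $\kappa\le2$, the TMG agents with $\xi_i^\mu\ne0$ can decide the outcome by themselves. Each outcome therefore has probability at least $4^{-N}$ in every state. By Euler's theorem, any walk extends to a closed walk that uses all edges equally often. This returns the chain to its initial state.

Finally, prescribe $\Delta S\in2P\,\mathbb Z^P$. Then $\sum_\mu r_\mu=0$, so the numbers $n_\mu=n_0+\sum_{j<m}(Q^jr)_\mu$ solve $n_\mu=(Qn)_\mu+r_\mu$. For a large even $n_0$ they give positive, integer, balanced edge counts. An Eulerian circuit realizes these counts. ∎

For a given scale $R$, define

$$y_t=\frac{\kappa x_\mu}{\rho}-b_\mu,\qquad e_t=\Big|\varphi_\mu-\frac{\kappa x_\mu}{\rho}\Big|\,\mathbf 1_{\rm regular}+N^{-1/6}.$$

For $\kappa\le2500$, Eqs. (3) and (4) give $|H_t-h(\varphi_\mu-b_\mu)|\le e_t$. At regular times they also give $|Y_t-y_t|\le e_t$ and $|H_t-h(y_t)|\le e_t$.

**Lemma 3.** *Let $\kappa\le2500$ and $R\ge P^9$, and start from any state. With probability at least $1-\exp(-R^{1/6})$, the following hold throughout the next $\lceil m^{17}RP\rceil$ steps, for all $\nu$:*

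$$\Big|\sum(v_t+H_t)\mathbf 1_{\mu_t=\nu}\Big|\le R^{2/3},\qquad \Big|\sum y_t(v_t+H_t)\mathbf 1_{\rm regular}\Big|\le R^{2/3},\qquad \sum e_t\le\varepsilon RP.$$

*The first bound needs no restriction on $\kappa$.*

*Proof.* The first two bounds follow from Azuma's inequality, because $|y_t|\le C\sqrt m$ at regular times.

For the third, divide time into windows of $k+m$ steps. Only windows that start within distance $2k$ of a regular state can contain regular times. In such a window, Lemma 1 and Eq. (4) give each outcome probability at least $m^{-1/4}$ at a history that is not high. By (iii), any prescribed string of $m$ outcomes then has conditional probability at most $\exp(-m^{3/4}/4)$.

For $t'<t$, the event $\mu_t=\mu_{t'}$ prescribes the last $m$ outcomes in terms of the earlier ones. The last $k$ histories of the window are therefore distinct, except with conditional probability $k^2\exp(-m^{3/4}/4)\le1/k$. By Azuma's inequality, at most a fraction $2/k$ of all windows fail in this way, except with probability $\exp(-cRP/k^3)$.

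Apply Eq. (7) to the windows that do not fail, and $e_t\le C\sqrt m$ to the remaining steps. The average of $e_t$ is then at most $C\sqrt m\,k^{-1/4}$, which suffices. ∎

We call a run of steps *good* if these bounds hold up to its end. Let $E_\mu$ be the sum of $e_t$ over the visits to $\mu$.

Suppose that, in a good run, the mean step towards an interval $I$ is at least $\delta-e_t$ at each visit with $x_\mu\notin I$, where $\delta\ge0$. Then

$$\operatorname{dist}(x_\mu(t),I)\le\big(\operatorname{dist}(x_\mu(0),I)-\delta n_\mu(t)\big)_++E_\mu+3R^{2/3}. \tag{9}$$

To see this, sum the steps since the distance was last at most one, or from time zero if it never was. The coordinate stays on one side of $I$ during this period. The term $E_\mu$ can be dropped if the mean step is at least $\delta$.

There are two main applications. In both, $\kappa\le2500$ and the steps are taken from states with $\rho\le\kappa r$.

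(A) Eq. (9) holds without $E_\mu$ for $I=[-100B_\mu r,\,100B_\mu r]$ and $\delta=1/2$. Indeed, outside $I$ we have $|\varphi_\mu|\ge7B_\mu$ by Eq. (6), so $Y_t$ has the sign of $x_\mu$ and $|Y_t|\ge4$.

(B) Suppose also that $M\le C_*R$ and $\kappa r\ge R/2$. Then Eq. (9) holds for $I=[-\zeta r,(b_\mu+\zeta)r]$ and $\delta=h(\zeta)$, for any $\zeta\ge0$. At regular times this follows from the formula for $y_t$. At other times $\rho<R/C_*$, and Eq. (6) gives $|\varphi_\mu|\ge|x_\mu|/r$ directly.

We also need an energy, its mean square gradient, and the dissipation:

$$F(x)=\kappa P\rho-b\cdot x,\qquad \mathcal E(x)=\frac1P\Big|\frac{\kappa x}{\rho}-b\Big|^2,\qquad D=\sum_t y_th(y_t).$$

Expanding the square and using the triangle inequality gives

$$\mathcal E=G^2-\kappa^2+\frac{2\kappa F}{P\rho}\ \ge\ (G-\kappa)^2. \tag{10}$$

**Lemma 4.** *Let $\kappa\le2$. Consider any part of a good run whose steps start from states with $R/2\le\rho\le2R$ and $M\le C_*R$. Write its dissipation as $D=dRP$. Then*

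$$\Delta F=-dRP+O(m\varepsilon RP). \tag{11}$$

*Let $L_R=\lceil m^2RP\rceil$. The first inequality below holds if the part has at most $L_R$ steps. The second holds at its initial state if it has exactly $L_R$ steps:*

$$(\Delta\rho/R)^2\le C(m^2d+m\varepsilon),\qquad \mathcal E\le C(m^2d+m\varepsilon). \tag{12}$$

*Proof.* Each step changes $F$ by $y_tv_t+O(1/R)$, so Lemma 3 gives Eq. (11).

Let $D_\mu$ be the dissipation at $\mu$, and let $\Delta_\mu$ be the largest displacement of $x_\mu$. Since $h(y)^2\le yh(y)$,

$$\Delta_\mu\le\sqrt{n_\mu D_\mu}+E_\mu+2R^{2/3}. \tag{13}$$

Also $\Delta_\mu\le C\sqrt mR$, so Eq. (8) gives $n_\mu\le2m^2R$. Hence $\sum\Delta_\mu^2\le CR^2P(m^2d+m\varepsilon)$, which proves the first inequality.

The quantity $\kappa x_\mu/\rho-b_\mu$ changes by at most $C(\Delta_\mu+B_\mu\max|\Delta\rho|)/R$. The mean square of these bounds over $\mu$ is at most $C(m^2d+m\varepsilon)$. In $L_R$ steps, every history is visited at least $m^2R/2$ times by Eq. (8). Moreover $y_th(y_t)\ge cy_t^2/\sqrt m$. Thus

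$$d\ge cm^{3/2}\big(\mathcal E/2-C(m^2d+m\varepsilon)\big),$$

which proves the second inequality. ∎

*Proof of Theorem 1 for $\kappa\le1-\eta$.* By Lemma 2, the chain can reach an arbitrarily large multiple of $b$, rounded to $2P\,\mathbb Z^P$. It suffices to prove linear growth with positive probability from such a state.

First take $\kappa$ small, and consider the histories with $b_\mu\ge1$. Suppose that all their coordinates start at or above $R$. As long as they all remain at least $R/2$, the Erdős–Littlewood–Offord inequality gives $|\varphi_\mu|\le C\kappa$ for those with $x_\mu\le4R$. Choose $c_0$ so that this bound is at most $1/2$ when $\kappa\le c_0$. Such coordinates then have mean step at least $1/3$.

Every history has probability at least $4^{-Nm}$ of being reached in the next $m$ steps. Apply Azuma's inequality and the argument for Eq. (9), with $I=[4R,\infty)$. It follows that these coordinates stay above $R/2$, and all exceed $2R$ after $C'R$ steps, where $C'$ depends only on $N$ and $m$. The failure probability is at most $\exp(-R^{1/6})$ once $R$ is large enough. These probabilities are summable over successive doublings, which proves linear growth.

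Now let $c_0\le\kappa\le1-\eta$. Call a state with $\rho=R$ *expanding* if

$$M\le\frac{200R}{\kappa},\qquad \sum_\mu\operatorname{dist}\big(x_\mu,[0,b_\mu R/\kappa]\big)\le4\varepsilon RP,\qquad F\le-m^{-19}RP. \tag{14}$$

The chosen starting state is expanding. From an expanding state, run until $\rho$ leaves $[R/2,2R]$, for at most $\lceil m^{17}RP\rceil$ steps. We show that a good run ends at an expanding state with $\rho>2R$.

By (A) and (B), with $r=2R/\kappa$ and $\zeta=0$, throughout the run

$$M\le\frac{201R}{\kappa},\qquad \sum_\mu\operatorname{dist}\big(x_\mu,[0,2b_\mu R/\kappa]\big)\le8\varepsilon RP. \tag{15}$$

So Lemma 4 applies. By Eqs. (10) and (12), every $L_R$ steps dissipate at least $cm^{-14}RP$. A run of maximal length would thus lower $F$ by at least $cmRP$. This is impossible because $|F|\le CRP$.

Next we exclude an exit below $R/2$. Let $z_\mu$ be the point of $[0,b_\mu R/\kappa]$ nearest to $x_\mu(0)$. Write $z_\mu=\alpha_\mu b_\mu R/\kappa$ with $0\le\alpha_\mu\le1$, and put $u_\mu=(1-\alpha_\mu)z_\mu$. Eq. (14) gives

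$$|z|^2=(1+O(m\varepsilon))R^2P,\qquad b\cdot u=-F(x(0))+O(m\varepsilon RP)\ge m^{-20}RP.$$

In particular $|u|^2\ge m^{-40}R^2P/2$. Put $z'_\mu=\min(z_\mu,b_\mu R/(2\kappa))$. Since $\alpha(2-\alpha)\le1$, we have $z'_\mu\ge(z_\mu+u_\mu)/2$.

While $\rho\ge R/2$, we have $y_t\le0$ whenever $x_\mu<z'_\mu$. Eq. (9) with $I=[z'_\mu,\infty)$ therefore gives $\sum(z'_\mu-x_\mu)_+\le8\varepsilon RP$. Up to and including the exit time, it follows that

$$4|x|^2\ge|z|^2+|u|^2-Cm\varepsilon R^2P>R^2P.$$

The exit is therefore at $\rho>2R$. Then $|\Delta x|^2\ge R^2P$, so $\|\Delta x\|_1\ge cRP/\sqrt m$. Summing Eq. (13) and using Cauchy–Schwarz gives $D\ge cm^{-18}RP$. Together with Eqs. (11) and (15), this shows that the final state is expanding.

Each doubling takes time at most proportional to $R$, and the failure probabilities are again summable. Hence $|x|$ grows linearly with positive probability. ∎

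For the other side of the transition we use a convex set adapted to the bias:

$$\mathcal K=\Big\{x:\ M\le200,\ \ \sum_\mu\operatorname{dist}(x_\mu,[0,b_\mu])\le m^{-8}P\Big\},\qquad \Psi(x)=\min\{R\ge0:x\in R\mathcal K\}.$$

We have $M/200\le\Psi\le3m^8M$. Since $\mathcal K$ contains the coordinate unit vectors and their negatives, $\Psi$ changes by at most one per step.

**Lemma 5.** *Let $0.9\le\kappa\le2500$, $\Psi(x(0))=R\ge P^{10}$ and $r=(1-\eta/3)R$. Run for $\lceil m^9RP\rceil$ steps, stopping early if $\rho>\kappa r$. A good run either ends with $\Psi\le r$, or stops early at a state with*

$$M\le400R,\qquad b\cdot x\ge P\rho^2/R-Cm^{-15/2}RP. \tag{16}$$

*If $\kappa\ge1+\eta$, a good run cannot stop early.*

*Proof.* By (A), $M\le400R$ throughout. If there is no early stop, Eq. (8) gives $n_\mu\ge m^9R/2$ for every $\mu$. Apply (A), and apply (B) with $\zeta=m^{-8}/4$. The first term of Eq. (9) vanishes in both cases, since the initial distances are at most $C\sqrt mR$. The final state is thus in $r\mathcal K$.

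At an early stop, apply (B) with $R$ in place of $r$ and with $\zeta=0$. This gives $\sum\operatorname{dist}(x_\mu,[0,b_\mu R])\le2m^{-8}RP$. The function $s^2/R-b_\mu s$ is nonpositive on $[0,b_\mu R]$, and is $C\sqrt m$-Lipschitz for $|s|\le400B_\mu R$. Summing it at $s=x_\mu$ proves Eq. (16).

Since $b\cdot x\le GP\rho$, Eq. (16) implies $\rho\le(1+m^{-7})R$. This is less than $\kappa r$ when $\kappa\ge1+\eta$. ∎

*Proof of Theorem 1 for $\kappa\ge1+\eta$.* When $\kappa>2500$, we use $M$ in place of $\Psi$. Start from $M=R\ge P^{10}$. While $M\le2R$, Eq. (6) gives $|\varphi_\mu|\ge\kappa B_\mu/312$ wherever $|x_\mu|\ge B_\mu R/4$. The mean inward step there is at least $1/2$. By Eqs. (8) and (9), we have $M\le R/2$ after $\lceil m^9RP\rceil$ steps, except with probability $\exp(-R^{1/6})$.

In both ranges of $\kappa$, divide time into blocks. A block is a single step if $\Psi<P^{10}$. Otherwise it is the run just described or that of Lemma 5, and has at most $P^2\Psi$ steps.

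A long block reduces the expectation of $\Psi^3$ by at least $\eta\Psi^3/4$, including the contribution of failures. A single step raises $\Psi^3$ by at most $CP^{20}$. Summing over the long blocks that start before $T$, with initial values $\Psi_j$, gives

$$\mathbb E\sum_j\Psi_j^3\le CP^{20}T/\eta.$$

Within such a block, $|x|\le CP^{5/2}\Psi_j$. Hence

$$\langle|x|^2\rangle\le P^{28},\qquad \mathbb E|x(T)|^3=O_m(T). \tag{17}$$

This completes the proof of Theorem 1. ∎

*Proof of Theorem 2(a) and (c).* Let $\kappa\ge500\sqrt m$. At a visit with $|x_\mu|\ge\|x\|_\infty/2>0$, Eqs. (3) and (6) show that $Y_t$ has the sign of $x_\mu$ and $|Y_t|\ge\kappa/30$. An outward step at such a visit has probability at most $P^{-20}$.

Suppose that no such outward step occurs. Then $\|x\|_\infty$ cannot increase, except from zero to one. By Eq. (8), it falls from $R\ge2$ to at most $\lceil R/2\rceil$ within $4mRP$ steps.

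By Eq. (17), $\|x\|_\infty\le P^{15}$ for an expected fraction $1-o(1)$ of the time. From such a state, $\|x\|_\infty\le1$ holds $P^{17}$ steps later with probability at least $1-P^{-3}$.

After each visit with $x_\mu=0$, the next visit to $\mu$ has $x_\mu\ne0$. So an expected fraction of at least $1/3$ of all steps have $|x_\mu|=\|x\|_\infty=1$, and hence $|Y_t|\ge\kappa/30$. Since $\sigma^2\ge N\langle Y^2\rangle/8$, this proves (c). For smaller $\kappa$, part (a) follows from Eq. (4). ∎

*Proof of Theorem 3(a).* For $\kappa\ge1/2$, Eq. (3) gives

$$\Lambda=-\frac{\langle YH\rangle}{\lambda}+\frac{\mathbb E\,b\cdot x(T)}{\lambda T}+O(N^{-1/5}). \tag{18}$$

The middle term tends to zero by Eq. (17).

Suppose that $\kappa\le500\sqrt m$. The identity $\mathbb E|x(T)|^2=T-2T\langle x_\mu H\rangle$ and Eq. (17) give $\langle x_\mu H\rangle\to1/2$. By Cauchy–Schwarz, $\langle H^2\rangle\ge P^{-28}/5$. Eq. (4) then gives $\langle YH\rangle/\lambda\ge P^{-30}$.

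Suppose instead that $\kappa>500\sqrt m$. The TMG agents give $A_t$ a conditional variance of at least $c\sqrt N$. By Berry–Esseen, $Y_tH_t\ge-C\lambda N^{-1/4}$ at every step. By the preceding proof, $Y_tH_t\ge\kappa/60$ at an expected fraction of at least $1/3$ of the steps. So $\langle YH\rangle/\lambda\ge c/\sqrt P$.

Since $N^{-1/5}\le P^{-40}$, Eqs. (5) and (18) give $\Gamma<0$ in both cases. ∎

It remains to treat the strip $1-m^{-5}\le\kappa\le1+\eta$, which we assume from now on. Call a nonzero state *aligned* if

$$M\le1000\rho,\qquad \beta:=\frac{F}{P\rho}\le m^{-5}.$$

By Eq. (16) and $\rho>\kappa r$, a good run that stops early in Lemma 5 stops at an aligned state. The next lemma shows that alignment persists.

**Lemma 6.** *Start from an aligned state with $\Psi\ge P^{10}$, and put $R=\rho$. A good run of $L_R$ steps stays regular and ends at an aligned state. Over this run, $\sum Y_t^2\le Cm^{-9/2}RP$. If $\kappa\le1-\eta$, then also $\Delta F\le-m^{-17}L_R$.*

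*Proof.* Note that $R\ge\Psi/(3000m^8)\ge P^9$. Until $\rho$ leaves $[R/2,2R]$, (A) with $r=2R/\kappa$ gives $M\le1001R$. Since $F\ge(\kappa-G)P\rho$, Eq. (11) gives $d\le Cm^{-5}$. By Eq. (12), $\rho$ changes by only $O(m^{-3/2})R$, so it never leaves that interval. Eq. (8) and (A) then give $M\le1000\rho$ at the end.

The final value of $\beta$ is

$$\beta'=\big(\beta-d+O(m\varepsilon)\big)\Big(1+O\big(\sqrt{m^2d+m\varepsilon}\big)\Big).$$

If $\beta\le m^{-5}/2$, this is at most $m^{-5}$. Otherwise Eq. (10) gives $\mathcal E\ge m^{-5}/2$, and Eq. (12) gives $d\ge cm^{-7}$. In that case

$$\beta'\le m^{-5}-d/2+Cm^{-4}\sqrt d\le m^{-5}.$$

During the run, $|Y_t|$ and $|y_t|$ are at most $C\sqrt m$. Hence $Y_t^2\le C\sqrt m\,(y_th(y_t)+e_t)$, which gives the stated bound on $\sum Y_t^2$.

If $\kappa\le1-\eta$, Eqs. (10) and (12) give $d\ge cm^{-14}$. The last claim then follows from Eq. (11). ∎

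*Proof of Theorem 2(b) and Theorem 3(b) and (c).* By Theorem 3(a), only the strip needs to be considered.

Suppose first that the chain is positive recurrent. Then $\mathbb E|x(T)|/T\to0$, so $\kappa>1-\eta$ by Theorem 1, and only Theorem 3(c) is at issue. If $\Gamma\ge0$, Eqs. (5) and (18) give $\langle YH\rangle\le C\sqrt PN^{-1/5}$. As $|Y|\le C\sqrt P$, we have $Y^2\le C\sqrt P\,Yh(Y)$. Thus $\langle Y^2\rangle\le CPN^{-1/5}$, and Eq. (4) proves the claim.

Suppose now that the chain is not positive recurrent. Since it is irreducible, it spends expected time $o(T)$ in any finite set. Divide time into blocks of three kinds:

1. If $\Psi<P^{10}$, take a single step.
2. If $\Psi\ge P^{10}$ and the state is not aligned, take the run of Lemma 5.
3. If $\Psi\ge P^{10}$ and the state is aligned, take the run of Lemma 6.

Let $T_1,T_2,T_3$ be the total lengths of the blocks of each kind that start before $T$. Then $\mathbb ET_1=o(T)$. A block of the third kind starting at time $t_0$ has

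$$RP\le C\sqrt m\,\|x(t_0)\|_1\le C\sqrt m\,t_0. \tag{19}$$

In particular $T_3\le m^3T$.

Consider the function equal to $\Psi$ at states that are not aligned, and zero at aligned states. A block of the first kind raises it by at most $2P^{10}$. One of the second kind lowers its expectation by at least $\eta\Psi/4$, which is at least $P^{-2}$ times the block's length. One of the third kind raises it only if the run is not good, hence in expectation by at most $e^{-P}$ times the block's length. The function is nonnegative and starts at zero, so

$$\mathbb ET_2\le P^2\big(2P^{10}\,\mathbb ET_1+e^{-P}m^3T\big).$$

For large $T$, all but an expected fraction $e^{-P/2}$ of the steps therefore belong to good blocks of the third kind.

Apply Lemma 6 to those blocks, using Eq. (19) for the last one if it is incomplete. Elsewhere use $Y^2\le CP$. This gives $\langle Y^2\rangle\le Cm^{-4}$. By Eq. (4), Theorems 2(b) and 3(c) follow.

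Finally let $\kappa\le1-\eta$. If the last block is of the third kind, it starts after time $T/m^3$ by Eq. (19). If it is also good, its part before $T$ raises $F$ by at most $Cm^{3/2}\varepsilon T$. Complete good blocks of the third kind lower $F$ at rate at least $m^{-17}$, and any step changes $F$ by at most $C\sqrt P$. Thus $\mathbb EF(x(T))\le-m^{-20}T/2$. Since $F\ge-GP\rho$,

$$P\,\mathbb E\rho(T)\ge m^{-21}T.$$

In good blocks of the third kind, each step satisfies $\varphi_\mu v_t=\kappa P\Delta\rho+O(e_t+1/R)$. At any other step, the difference between $\varphi_\mu v_t$ and $\kappa P\Delta\rho$ is $O(\sqrt P)$. Summing gives $\lambda\Lambda\ge m^{-22}$, and Eq. (5) gives $\Gamma>0$. ∎

These results have several limits. They are asymptotic, and do not cover the values $N=101$, $m=2$ simulated in Ref. [4]. The exponent 200 has not been optimized, but the argument does not reach a fixed ratio $P/N$. The sign of $\Gamma$ is not determined for $\kappa<1-m^{-5}$, so Eq. (2) identifies the rest point reached from the crowded side without excluding others. The value of $1-q_c^*$ is located only to within a factor of order $\sqrt m$.

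In summary, the strongly crowded mixed population game with real histories has a sharp phase transition at $1-2q\theta\sim\sqrt{\pi P/(2N)}$. The variance cannot fall asymptotically below $N/8$, and it reaches this value next to the transition. In well mixed populations, agents who always play their better strategy lose to the noisy agents on the crowded side and beat them just beyond it. Selection between best-strategy play and a coin toss between strategies therefore takes a crowded population to the transition, where its volatility is asymptotically minimal.

&nbsp;

[1] D. Challet and Y.C. Zhang, Physica A **246**, 407 (1997).

[2] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999).

[3] A. Cavagna, J.P. Garrahan, I. Giardina and D. Sherrington, Phys. Rev. Lett. **83**, 4429 (1999).

[4] P. Jefferies, M. Hart, N.F. Johnson and P.M. Hui, J. Phys. A **33**, L409 (2000).

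[5] M. Hart, P. Jefferies, N.F. Johnson and P.M. Hui, Phys. Rev. E **63**, 017102 (2001); cond-mat/0003486.

[6] D. Challet, M. Marsili and Y.C. Zhang, cond-mat/9909265. See also D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000) and, for mixed learning rules, T. Galla and A. De Martino, arXiv:0712.0337.

[7] Y. Li, R. Riolo and R. Savit, adap-org/9906001. For evolving temperatures in a different game, see N.S. Lesmana, L. Feng, K. Chen and C.H. Lai, arXiv:2604.15669.

[8] L.X. Zhong, D.F. Zheng, B. Zheng and P.M. Hui, cond-mat/0412524.

[9] K.H. Ho, W.C. Man, F.K. Chow and H.F. Chau, cond-mat/0411554.

[10] A.C.C. Coolen, J. Phys. A **38**, 2311 (2005).

[11] P. Jefferies, M.L. Hart and N.F. Johnson, cond-mat/0103259. The de Bruijn description also appears in D. Challet and M. Marsili, cond-mat/0004196.

[12] K. Wawrzyniak and W. Wiślicki, arXiv:0907.3231 and arXiv:1112.0210; G. Acosta, I. Caridi, S. Guala and J. Marenco, arXiv:1101.5828.

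[13] *Azuma–Hoeffding:* a martingale started at zero with $t$ increments bounded by $a$ exceeds $s$ in absolute value at some time with probability at most $2\exp(-s^2/(2ta^2))$. For independent centered terms, each with range of length $2a$, the one-sided bound is $\exp(-s^2/(2ta^2))$. *Berry–Esseen:* for independent centered $X_i$ with total variance $V$, the distribution function of their sum differs from the Gaussian one by at most $C\sum\mathbb E|X_i|^3/V^{3/2}$. *Erdős–Littlewood–Offord:* a weighted sum of independent fair signs, with at least $j$ weights of modulus at least $r$, lies in any given interval of length $r$ with probability at most $C/\sqrt j$; see P. Erdős, Bull. Amer. Math. Soc. **51**, 898 (1945). The block arguments above are instances of the Foster–Lyapunov drift method.
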